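# Upweighting the minority class biases decision trees against it

Claude

*Autonomous unpublished manuscript*

**Abstract:** Class weights and oversampling are used to stop decision trees from neglecting a rare class. We prove that, for trees fit to purity, they cause the neglect they are meant to cure. We study the ordinary greedy algorithm with $m\ge 2$ continuous predictors, which may be dependent and informative, and any number of minority cases up to $n/(\log n)^{10m}$. Without weights, a Gini tree is asymptotically unbiased for the prevalence of the minority class. With balancing weights, or equal replication of the minority cases, it underestimates the prevalence by a factor that stays away from one as the dataset grows. No class weight or strictly concave impurity function can push the limiting ratio of estimated to true prevalence above one or below one half, and both bounds are sharp. These results follow from a formula that expresses the bias through the geometry of the two splits that isolate a minority case.

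## 1. Introduction

When one class in a binary classification problem is rare, modellers are commonly advised to give it more weight or to replicate its observations (e.g., Japkowicz and Stephen, 2002; Chen et al., 2004). For decision trees, this advice rests on two beliefs. The first is that a tree left alone predicts the minority (positive) class too seldom. The second is that upweighting this class makes the tree predict it more often.

Phelps et al. (2025) challenged the first belief. They measured bias by comparing a tree's prevalence estimate, the probability that it labels a new case positive, with the true prevalence, and found that trees fit to purity can overestimate it. Their theorems concern uninformative predictors and trees that make every split on one predictor. They left open how the unrestricted algorithm behaves, how its bias depends on the imbalance and on the data generating process, and whether the usual corrections for imbalance should still be used.

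Here we answer these questions for rare events. Let $\rho$ be the ratio of the expected prevalence estimate to the true prevalence. We prove the following.

- For every class weight and strictly concave impurity function, all limit points of $\rho$ lie in $[1/2,1]$ (Theorem 1).
- For the unweighted Gini tree, $\rho\to1$ (Theorem 2).
- With balancing weights, $\rho$ can be arbitrarily close to $1/2$ (Theorem 3).
- With balancing weights, $\rho$ stays below $1-c$ for some $c>0$. This holds for every $m\geq2$ and every pair of positive continuous class densities, whether there are two positive cases or $n^{0.99}$ of them (Theorem 4).

Thus, in this setting, both beliefs are false, and the second has the wrong sign. We first review related work, then prove the four theorems and discuss their implications. Three counting arguments are given in the appendices.

## 2. Literature review

In principle, multiplying the weight of the positive class by $w$ multiplies its odds by $w$, as does keeping a fraction $1/w$ of the negative cases (Elkan, 2001). Experiments have long suggested that trees treat these two operations differently. Drummond and Holte (2003) found that C4.5 responds to undersampling but hardly to oversampling. Chawla et al. (2002) observed that replication produces smaller, more specific minority regions, which motivated SMOTE. That observation is the closest precedent for Theorems 3 and 4, but we know of no earlier proof that weighting lowers the predicted prevalence.

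Theoretical work on rebalancing has addressed other questions. Mayala et al. (2024, 2025) proved central limit theorems for simplified forests trained on rebalanced data and debiased them through the odds. Sakho et al. (2026) studied when weighting strategies are effective, with particular attention to CART. For adaptive trees more generally, Cattaneo et al. (2025) derived lower bounds on uniform accuracy from the preference for end cuts. Chetverikov et al. (2026) proved that deep forests with one predictor are inconsistent, and gave an example of asymptotic bias when the trees are not fully grown. The effect studied here needs at least two predictors. With one, a tree fit to purity is the nearest neighbour rule whatever the weights.

Our analysis uses several known ideas. Writing a positive leaf as a sum of half-gaps comes from Phelps et al. (2025). Letting the majority class grow much faster than the minority class follows Owen (2007). Lemma 1 is the boundary point property of Fayyad and Irani (1992), and Lemma 4 uses the nearest-mean condition for optimal partitions (Chou, 1991). Controlling a data-dependent partition by counting all possible partitions follows Lugosi and Nobel (1996).

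## 3. Investigating the bias with and without class weights

### 3.1 The setting

Fix $m\ge2$. Let $f_0$ and $f_1$ be continuous densities on $[0,1]^m$ with values in $[1/\Lambda,\Lambda]$, and let $\mu_0,\mu_1$ be their distributions. The dataset consists of $k$ positives drawn from $f_1$ and $N=n-k$ negatives drawn from $f_0$, all independent. Almost surely no two observations share a coordinate. Write $\ell=\log n$. Limits are taken as $n\to\infty$ with $k=k(n)$ satisfying

$$1\le k\le n/\ell^{10m}. \tag{1}$$

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $m$ and $\Lambda$.

If the tree predicts a positive case on the set $A$, its prevalence estimate is $P_E=\frac kn\mu_1(A)+\frac Nn\mu_0(A)$. Since $\mu_1\le\Lambda^2\mu_0$,

$$\rho\equiv\frac{\mathbb E[P_E]}{k/n}=(1+o(1))\,\frac Nk\,\mathbb E[\mu_0(A)]. \tag{2}$$

Let $w=w(n)>0$ be the weight of a positive relative to a negative. We give positives weight $1$ and negatives weight $1/w$. For integer $w$, this yields the same tree as using $w$ copies of each positive. The *balancing* weight is $w=N/k$. A node with $a$ positives and total negative weight $b$ has impurity $(a+b)\,\phi(a/(a+b))$, where $\phi$ is continuous and strictly concave on $[0,1]$ with $\phi(0)=\phi(1)=0$.

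Every node containing both classes is split. The predictors are put in a fresh uniformly random order, and the first $m'$ are examined, where $1\le m'\le m$. The split minimizing the total impurity of the children is chosen, with ties going to the earliest predictor and then to the lowest threshold. Thresholds lie halfway between observations. The *Gini tree* has $\phi(q)=q(1-q)$ and $m'=m$ (Breiman et al., 1984). Its impurity, $ab/(a+b)$, is the weighted sum of squares of the labels about their mean.

**Lemma 1** *Every chosen split lies between a positive and a negative.*

**Proof:** Suppose both neighbours belong to one class, and let $F(u)$ be the total impurity after weight $u$ of that class is moved across the split. Then $F$ is concave. It is strictly concave because some child contains the other class. Hence moving one of the two neighbours strictly lowers $F$. The result is either another split or the unsplit node. Both are impossible, since by concavity no split is worse than the unsplit node. □

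We call this positive the *anchor* of the split. Sliding every threshold onto its anchor, with the anchor staying on its own side, does not change how the training data are divided. From now on, *cut* and *node* refer to this anchored version, and *fitted leaf* refers to the leaf with midpoint thresholds.

Each node is a box. A face of a node is an *own face* of $x$ if $x$ belongs to the node and anchors the cut that made the face. A node is *flat* if one of its sides is a single point, in which case it is a leaf containing one positive. The *$j$-section* of a box is the product of its sides in the directions other than $j$.

**Lemma 2** *There is an event $\Omega$, determined by the negatives and of probability at least $1-n^{-2}$, on which the number $N(Q)$ of negatives in every box $Q$ satisfies*

$$|N(Q)-N\mu_0(Q)|\le C\left(\sqrt{N\mu_0(Q)\,\ell}+\ell\right). \tag{3}$$

**Proof:** Apply Bernstein's inequality to the at most $(n+1)^{2m}$ boxes on a grid of mesh $1/n$. Every box lies between two of these whose expected counts differ by at most $C$. □

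In particular, on $\Omega$ a box without negatives has volume at most $C\ell/n$.

Put $\tau=1/(k\ell^{6m})$, so that $n\tau\ge\ell^8$, and let $\pi(x,z)=\prod_j|x_j-z_j|$. A positive $x$ is *typical* if

- (T1) $\pi(x,y)>\tau$ for every other positive $y$, and
- (T2) $\pi(x,v)>\tau$ whenever $v$ is a vertex of a node containing $x$ and $v_j\ne x_j$ for all $j$.

**Lemma 3** *A given positive is typical with probability at least $1-C\ell^{-2}$.*

The proof is in Appendix 1. By (T2), every non-flat node containing a typical positive has volume greater than $\tau$.

### 3.2 A formula for the bias

Suppose the leaf of a positive $x$ is flat in direction $j$. Then $x$ anchors two cuts in that direction. One is made at the parent $H$ of the leaf, and the other at an earlier node $H'$. Let $\alpha(D)$ be the integral of $f_0$ over $D\cap\{z_j=x_j\}$, and define

$$r=\alpha(H)/\alpha(H')\in(0,1].$$

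Thus $r$ records how much the section shrank between the two cuts. If the leaf is not flat, set $r=1$.

**Theorem 1** *Under (1), for every impurity function $\phi$, weight $w$ and number $m'$ of examined predictors,*

$$\rho=\frac{1+\mathbb E[r]}{2}+o(1).$$

*In particular, $\frac12\le\liminf\rho\le\limsup\rho\le1$.*

**Proof:** *Step 1: The fitted leaf.* Work on $\Omega$ and let $x$ be typical. Every non-flat node containing $x$ contains negatives, so the leaf of $x$ is flat, say in direction $j$. Let $g$ and $g'$ be the distances in this direction from $x$ to the neighbouring negative across the cuts at $H$ and $H'$. The fitted leaf has width $(g+g')/2$.

The gap at any cut on the path of $x$, multiplied by the section of the node being cut, is a box without negatives. That section contains the corresponding section of $H$. So the gap is at most a fraction $C\ell/(n\tau)=o(1)$ of the corresponding side of $H$. Consequently, moving the other faces to their midpoints has a negligible effect. By the uniform continuity of $f_0$,

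$$N\mu_0(\text{fitted leaf of }x)=(1+o(1))\,\frac{N\alpha(H)g+r\,N\alpha(H')g'}{2}. \tag{4}$$

Every positive fitted leaf has mass at most $C\ell/n$ on $\Omega$. By Lemma 3, atypical positives contribute $O(1/\ell)$ to (2). The complement of $\Omega$ contributes $O(1/n)$. It remains to show that the two scaled gaps in (4) have mean close to one given the path of $x$, although that path depends on the negatives.

*Step 2: Changes that preserve the path.* Condition on the positives and on the random orders, which we attach in advance to the positions of an infinite binary tree. There are finitely many possible paths for $x$. Fix a path $\gamma$ of positive probability along which $x$ is typical and whose leaf is flat in direction $j$. Let $(H^*,g^*)$ be $(H,g)$ or $(H',g')$. By symmetry, assume the neighbouring negative is to the right of $x$. Set

$$h=\frac{\ell^3}{N\alpha(H^*)},\qquad I=(x_j,x_j+h).$$

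Applying (T2) to a vertex on the right face of $H^*$ shows that $I$ lies within the $j$-side of $H^*$. Also, $h\le C\ell^3/(n\tau)\to0$.

Call a node of $\gamma$ *thick* if its $j$-section has at least $\ell^3$ times the volume of that of $H^*$. A node that is not thick contains no positive $y$ with $y_j\in I$, since this would give $\pi(x,y)\le C\ell^6/n<\tau$.

Suppose there is a thick node, and let $D$ be the last one. Its cut is not in direction $j$. Let $W=D\cap\{z_j\in I\}$. We claim that permuting the $j$th coordinates of the negatives in $W$ preserves the event $E_\gamma$ that the path is $\gamma$.

By Lemma 1, the choice at a node depends on the negatives only through their numbers on each side of each of its positives, in each direction. At $D$ and its ancestors, the permutation changes neither the members of the node nor the set of values of any coordinate. Below $D$, no positive has its $j$th coordinate in $I$. Hence every $j$-side there contains $I$ or misses it, and no negative crosses a face or a positive. This proves the claim.

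If there is no thick node, let $W=[0,1]^m\cap\{z_j\in I\}$. The same reasoning shows that $E_\gamma$ is preserved by arbitrary changes, within $I$, to the $j$th coordinates of the negatives in $W$.

*Step 3: The mean gap.* In the first case, let $\mathcal F$ record everything except which negative in $W$ has which $j$th coordinate. Then $E_\gamma\in\mathcal F$. Let $u_1<\dots<u_\nu$ be these coordinates minus $x_j$, and let $M$ of the $\nu$ negatives lie in $H^*$. Let $\Omega_\gamma\supseteq\Omega$ be the event that (3) holds for $W$, $H^*\cap W$, and all the boxes $W\cap\{z_j\le x_j+u\}$. This event is in $\mathcal F$, and on it

$$M=(1+o(1))\ell^3,\qquad \nu\ge c\ell^6,\qquad u_i=\frac h\nu\left((1+o(1))\,i+O(\ell^2)\right).$$

We have $g^*=u_J$, where $J$ is the first index assigned to a negative in $H^*$. Given $\mathcal F$, an assignment has probability proportional to the product of the values of $f_0$. Swapping two coordinates changes this product by a factor $1+o(1)$. So, given the owners of $u_1,\dots,u_{i-1}$, the owner of $u_i$ is uniform among the remaining negatives up to such a factor. Thus

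$$\mathbb P(J=i\mid J\ge i,\mathcal F)=(1+o(1))\frac{M}{\nu-i+1}.$$

This is at least $(1-o(1))M/\nu$ for all $i$, and at most $(1+o(1))M/\nu$ for $i\le\nu/\ell$. Comparison with geometric variables gives $\mathbb E[J\mid\mathcal F]=(1+o(1))\nu/M$. Since $\nu/M\ge c\ell^3$, on $E_\gamma\cap\Omega_\gamma$ we obtain

$$\mathbb E[N\alpha(H^*)g^*\mid\mathcal F]=(1+o(1))\,N\alpha(H^*)\frac hM=1+o(1). \tag{5}$$

In the second case, let $\mathcal F$ record which negatives lie in $W$ and everything except their $j$th coordinates. These coordinates are then independent with densities $(1+o(1))/h$ on $I$. The gap $g^*$ is the smallest of $M$ of them, minus $x_j$, and (5) holds again.

The errors are uniform in $\gamma$, and $r$ is determined by $\gamma$. Off $\Omega_\gamma$, the scaled gap is at most $\Lambda n$. Summing over $\gamma$ and substituting (4) into (2) completes the proof. □

The formula explains the mechanism. Each of the two cuts leaves the positive half of a gap, worth half of a negative in the node where the cut is made. If the node is narrowed in other directions before the second cut, part of the first half-gap is lost.

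### 3.3 The unweighted case

Without weights, a positive on a face is so attractive to the Gini criterion that it is almost always removed before its node is narrowed.

**Theorem 2** *Under (1), the Gini tree with $w=1$ satisfies $\rho\to1$.*

**Proof:** Put $p=k/n$. As in Lemma 2, with probability tending to one, every box $Q$ has at most $C(k\operatorname{vol}(Q)+\ell)$ positives. Work on this event and $\Omega$. A node with $t$ observations then has a proportion of positives of at most $C(p+\ell/t)$. A split into children with $t_1\le t_2$ observations and proportions $q_1,q_2$ lowers the impurity by

$$\frac{t_1t_2}{t_1+t_2}(q_1-q_2)^2\le C\left(p^2t_1+\frac{\ell^2}{t_1}\right). \tag{6}$$

Call a node *tiny* if it has fewer than $\ell^3$ observations. A tiny node has volume below $\tau$, so if it is not flat, all its positives are atypical.

Consider a node that is not tiny and has an own face. Splitting off the owner gains at least $1/2$, and so does the chosen cut. By (6), that cut is of one of three kinds:

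1. One child is flat.
2. The smaller child is tiny but not flat.
3. Both children have at least $c/p^2$ observations.

In the second kind, the smaller child contains a positive, since otherwise the gain is at most $t_1q_2^2\le C/\ell$. Tiny children of nodes that are not tiny are disjoint. So there are no more cuts of this kind than there are atypical positives. There are at most $Cnp^2=Cpk$ cuts of the third kind.

Cuts of the first kind leave the remaining node unchanged except on its boundary. A typical positive with $r<1$ must therefore own a face of a node whose cut is of the second or third kind. Each node has $2m$ faces, so $\mathbb P(r<1)\to0$. Now apply Theorem 1. □

### 3.4 The weighted case

With weights, removing a block of negatives can be worth more than removing a positive. We call a cut a *trim* if all positives of the node go to the same child, and *separating* otherwise.

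In a node with negative weight $b$, a trim that removes a fraction $u$ of that weight leaves Gini impurity at most $(1-u)b$. A separating cut leaves at least $b/(1+b)\ge(1-b)b$, because each child has a positive. Therefore,

$$\text{a trim with } u>b \text{ beats every separating cut.} \tag{7}$$

The *size* of a set $Q$ is $|Q|=k\operatorname{vol}(Q)$.

#### *3.4.1 A special case: A fixed number of positive observations*

**Theorem 3** *Let $f_0=f_1=1$ and fix $k\ge2$. The Gini tree with the balancing weight satisfies*

$$\lim_{m\to\infty}\ \limsup_{n\to\infty}\ \rho=\frac12 .$$

**Proof:** In each direction, the positives divide $[0,1]$ into $k+1$ spacings. Fix $\varepsilon\in(0,1)$ and put $\eta=1/(100k)$. Choose $\zeta>0$ so that a given direction has a spacing below $\zeta$ with probability at most $\varepsilon/2$. With probability tending to one as $m\to\infty$:

- (a) in at least $\eta^km/2$ directions, all positives lie below $\eta$;
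- (b) all spacings are at least $m^{-2}$;
- (c) at most $\varepsilon m$ directions have a spacing below $\zeta$;
- (d) each positive is the smallest or largest positive in at least $m/k$ directions.

Fix such positives, with $m$ large, and let $n\to\infty$. Only finitely many boxes can be nodes, and the negative weight of each converges in probability to its size.

At the root, a separating cut leaves impurity at least $1/2$, while a trim supplied by (a) leaves at most $1/50$. So the first cut is a trim, after which $b\le1/40$. By (7), the upper face in every direction in (a) is trimmed before any separation. At that point $b\le2k\eta^{\eta^km/2}<m^{-2}/2$. From then on, by (b) and (7), no separation occurs while a trim is available. The positives are thus first separated in their bounding box, where by (d) each has at least $m/k$ own faces.

Call the last $\lceil2\varepsilon m\rceil$ own faces acquired by a positive $x$ *recent*. In a non-flat node, its own faces have distinct directions, and creating each one removed at least a whole spacing. By (c), if $x$ is split off along a face that is not recent, then $r\le(1-\zeta)^{\varepsilon m}$.

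Whenever splitting off $x$ is optimal, the directions of all its own faces are tied. The first of them in the random order is recent with probability at most $k\lceil2\varepsilon m\rceil/m$. This situation arises at most $k$ times, since each time the chosen cut separates positives or isolates $x$. Hence $\limsup_m\limsup_n\mathbb E[r]\le2k^2\varepsilon$. Let $\varepsilon\to0$ and apply Theorem 1. □

#### *3.4.2 The general case*

Theorem 3 leaves open the possibility that the bias requires many predictors or very few positives. Our main result shows that it requires neither.

**Theorem 4** *Let $m\ge2$ and $\theta>0$. There is $c=c(m,\Lambda,\theta)>0$ such that, under (1) with $k\ge2$, the Gini tree with any weight $w\ge\theta N/k$ satisfies*

$$\limsup_{n\to\infty}\rho\le1-c.$$

*Thus, the weighted tree is biased towards the majority class, while the unweighted tree fit to the same data is asymptotically unbiased.*

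In this subsection and Appendix 3, constants may also depend on $\theta$. Put $K=100\Lambda^3\max(1,1/\theta)$ and $\kappa=N/(kw)\le1/\theta$. On $\Omega$, for large $n$, every box of size at least $\ell^{-2}$ has negative weight $b(Q)$ satisfying

$$\frac{\kappa|Q|}{2\Lambda}\le b(Q)\le2\Lambda\kappa|Q|. \tag{8}$$

The idea is that two nearby positives cannot be separated until their node has been trimmed on every side.

**Lemma 4** *Suppose the cut of a node $D$ with $a$ positives separates two positives that are consecutive among the positives of $D$ in the direction of the cut. Let $\Sigma$ be the slab of $D$ between them. On $\Omega$, if $1/\ell\le|\Sigma|\le1/K$, then $|D|\le16\Lambda^2a\,|\Sigma|$.*

**Proof:** Let $b=b(D)$ and $\delta=b(\Sigma)$. By (8), $\delta\le1/4$. The cut has positive gain, because splitting off an extreme observation does. So the weighted mean labels of the children and of $D$ satisfy $q_1>q>q_2$.

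In the child with mean $q_2$, take the observations nearest the cut, up to and including the first positive. Their mean is at least $1/(1+\delta)\ge1-\delta$. If it exceeded $(q_1+q_2)/2$, moving them across the cut would lower the sum of squares, even with the two means held fixed. This would contradict optimality. Hence $1-\delta\le(1+q)/2$, that is, $\delta\ge b/(2(a+b))$. It follows that $b\le a$, and then $b\le4a\delta$. Apply (8). □

For a node $G$, let $G_j$ consist of the $j$th coordinates of its positives and the endpoints of its $j$-side. Two positives $x,y\in G$ are *close in direction $j$* if

- (C1) no element of $G_j$ lies strictly between $x_j$ and $y_j$, and the slab of $G$ between them has size at most $1/K$;
- (C2) every closed interval $J$ with endpoints in $G_j$ that strictly contains the interval between $x_j$ and $y_j$ has length at least $K\,a(J)\,|x_j-y_j|$, where $a(J)$ counts the positives of $G$ with $j$th coordinate in $J$.

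They are *twins* in $G$ if they are close in every direction and their bounding box $R$ satisfies $1/\ell\le|R|<|G|$.

A node is *pinched* if it contains exactly two positives, equals their bounding box, has size at least $1/\ell$, and has a parent at least $K$ times as large.

**Lemma 5** *On $\Omega$, the bounding box of twins in $G$ is a pinched node below $G$.*

**Proof:** Since $R$ contains negatives, the twins are separated at some node $H\subseteq G$, say in direction $j$. If $H$ has $a$ positives, Lemma 4 shows that its $j$-side has length at most $16\Lambda^2a|x_j-y_j|$. The endpoints of that side are in $G_j$, so by (C2) they are $x_j$ and $y_j$. By (C1) and (8), $a=2$ and $b(H)\le2\Lambda/(\theta K)<1/(16\Lambda^2)$.

If another side of $H$ were longer than that of $R$, it would be at least $2K$ times as long, by (C2). Some trim would then remove at least a quarter of the volume, and hence a fraction at least $1/(16\Lambda^2)$ of the negative weight. This contradicts (7), so $H=R$.

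Since $|R|<|G|$, the parent of $H$ is contained in $G$. One of its sides is longer than that of $R$, and (C2) again gives a factor of at least $2K$. □

**Lemma 6** *Let $Z$ be the number of pinched nodes. Under the conditions of Theorem 4, $\mathbb E[Z\mathbf 1_\Omega]\ge ck$ for all large $n$.*

The difficulty is that twins are defined relative to the shape of a node, which the tree chooses after seeing the data. Appendices 2 and 3 give the proof.

**Proof of Theorem 4:** Consider a pinched node $H$ on $\Omega$, and let $i$ be the direction of the cut that created it. By Lemma 1, the possible cuts at $H$ each split off one positive alone. Every direction offers such a cut, and all have the same gain. So the first direction $j$ in the fresh random order is used, and $j\ne i$ with probability at least $1/2$.

In that case, the positive that is split off already had its own $j$-face in the parent of $H$. The $j$-section of the parent is at least $K$ times as large as that of $H$, so this positive has $r\le\Lambda^2/K\le1/2$. Distinct pinched nodes are disjoint. Therefore

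$$k\,\mathbb E[1-r]\ge\tfrac14\,\mathbb E[Z\mathbf 1_\Omega],$$

and the result follows from Lemma 6 and Theorem 1. □

## 4. Discussion

Our results separate undersampling from upweighting. Suppose only $N'$ negatives are kept and the reduced dataset still satisfies (1). Theorem 2 gives $\mathbb E[\mu_0(A)]\sim k/N'$, so undersampling multiplies the prevalence estimate by $N/N'$, as intended. By Theorem 1, no class weight raises it at all to first order. This gives a mathematical counterpart to the findings of Drummond and Holte (2003). Dividing the estimated odds by $w$ to undo the weighting would correct for an increase that never occurred.

When $f_0=f_1$, the prevalence estimate equals the sensitivity of the tree, so balancing weights also lower sensitivity. Averaging cannot remove the bias. An ensemble grown on stratified subsamples, drawn without replacement, has the same expected prevalence estimate as each of its trees.

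Theorem 2 bears on the suggestion of Phelps et al. (2025) that overestimation generally grows with imbalance. For fixed $m$, this trend cannot persist into the range (1), whatever the two densities are. Phelps et al. (2024) reported ratios of $1.233$ at a prevalence of $2.1\%$ and $1.157$ at $0.2\%$, and thought the decline might be due to chance. Our result gives a reason to expect such a decline.

There are limits to what we have proved. Condition (1) excludes a fixed prevalence, and we have not optimized its exponent. The constant obtained in Theorem 4 is very small, and the value $1/2$ is established only for fixed $k$ with many predictors. Theorems 3 and 4 use random tie-breaking between predictors. We have not treated pruning, bootstrap samples, discrete predictors, or SMOTE.

## 5. Conclusion

For rare events, a Gini tree fit to purity predicts the minority class at asymptotically the right frequency. Balancing the classes by weights or replication makes it predict that class too seldom, by up to a factor of two. The loss arises because the weighted tree narrows a node between the two cuts that isolate a positive case. Preventing neglect of the minority class is therefore not a valid reason to use these methods in this setting.

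## Appendix 1

Here, we prove Lemma 3. For any $z$, the set $\{x\in[0,1]^m:\pi(x,z)\le\tau\}$ has volume at most $C\tau\ell^{m-1}$. So (T1) fails with probability at most $Ck\tau\ell^{m-1}\le C\ell^{-2}$.

For (T2), we use the following operation. Given a tree with some marked cuts, *reduce* it by deleting every unmarked cut unless both of its subtrees contain marked cuts. A deleted cut is replaced by the subtree containing marked cuts, or by a leaf if there is none. At most twice as many cuts remain as were marked, and each acts on a box containing its original node.

Suppose at least $k/\ell^2$ positives violate (T2), and choose a witnessing vertex for each. That vertex is determined by the boundary of the cube and at most $m$ cuts, all anchored at other positives. Draw an arrow from each violator to these anchors. A graph with out-degrees at most $m$ can be coloured with $2m+1$ colours. So there is a set $T$ of

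$$t=\left\lceil\frac{k}{(2m+1)\ell^2}\right\rceil$$

violators whose witnesses use only anchors in the set $Y$ of the remaining positives.

Mark the cuts used by these witnesses and reduce the tree, leaving $q\le2mt$ cuts. Each witness is still a vertex of a node, determined by the same marked cuts. Encode the reduced tree by:

- its shape and the direction of each cut;
- whether each cut is unmarked, marked with its anchor on the left, or marked with its anchor on the right;
- the number of points of $Y$ in each leaf.

The number of codes is at most

$$\sum_{q\le2mt}(12m)^q\binom{k+q}{q}\le(Ck/t)^{2mt}.$$

Working down from the root, the code and $Y$ determine how each cut divides $Y$, and hence the anchor of each marked cut. They therefore determine a set of at most $Ct$ vertices that includes all the witnesses.

For a fixed index set $T$ and a fixed code, the points of $T$ are independent of these vertices. The supposed event thus has probability at most

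$$\binom kt\left(\frac{Ck}{t}\right)^{2mt}\left(Ct\tau\ell^{m-1}\right)^t\le\left(C\ell^{4m}\,k\tau\,\ell^{m-1}\right)^t=\left(C\ell^{-m-1}\right)^t,$$

which is at most $\ell^{-2}$ for large $n$. By symmetry among the positives, a given one violates (T2) with probability at most $2\ell^{-2}$. □

## Appendix 2

This appendix shows that no tree can produce many boxes in which the positives look unusual. Call a family of boxes *separated* if they lie in distinct leaves of some tree with arbitrary thresholds.

Fix a number $\sigma$. Suppose each open box of integer size in $[\sigma/2,3m\sigma]$ is declared *defective* or not according to the positives it contains. Suppose also that each would be defective with probability at most $\exp(-\sigma^{1/4})$ if the positives formed a Poisson process of intensity $kf_1$. Call a box $Q$ *regular* if it contains such a box $P$ that is not defective, with $|Q\setminus P|\le4(2m+1)$ and with at most $\sigma^{1/4}$ positives in $Q\setminus P$.

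**Lemma 7** *Let $\sigma\ge\sigma_0(m,\Lambda)$. With probability tending to one as $k\to\infty$, every separated family of boxes with sizes in $[\sigma,3m\sigma]$ has at most $k\exp(-\sigma^{1/5})$ irregular members.*

**Proof:** Let $t=\lceil k\exp(-\sigma^{1/5})\rceil$ and suppose $t$ separated boxes are irregular. Keep the $t-1$ cuts needed to separate them, and add at most $2m$ cuts per box. The boxes are then leaves of a tree with $q\le(2m+1)t$ cuts.

Give each node of this tree an open *inner box* of integer size, starting with the cube, which has size $k$. At a cut, divide the current inner box into slabs of size one parallel to the cut. Discard a slab containing the threshold, or the nearest slab if the threshold misses the box. The parts on the two sides become the inner boxes of the children. An empty inner box has empty children. Each inner box lies in its node, and the set $U$ not covered by the inner boxes of the leaves has size at most $q$.

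The inner boxes are determined by the shape of the tree, the directions, and their sizes. These sizes are determined by those at the leaves and one bit per cut. Hence the inner boxes come from a list that does not depend on the data and has length at most

$$\sum_{q\le(2m+1)t}(8m)^q\binom{k+q+1}{q+1}\le\exp(Ct\sigma^{1/5}).$$

At most $t/4$ of our boxes exceed their inner box in size by more than $4(2m+1)$. So either $U$ contains more than $t\sigma^{1/4}/4$ positives, or at least $t/2$ inner boxes of leaves are defective.

Under the Poisson law, for a fixed member of the list, the first event has probability at most $\exp(-t\sigma^{1/4}/4)$, since the mean count in $U$ is at most $\Lambda q$. The second has probability at most $2^{q+1}\exp(-t\sigma^{1/4}/2)$, since these inner boxes are disjoint. For large $\sigma$, a union bound gives total probability at most $e^{-t}$. Conditioning on exactly $k$ points multiplies this by at most $C\sqrt k$, and $\sqrt k\,e^{-t}\to0$. □

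## Appendix 3

Here, we prove Lemma 6. For any fixed $k_0$, the case $2\le k\le k_0$ is immediate. With probability bounded below, two positives lie in a sufficiently small fixed cube around the centre, with gaps comparable to its side, and all others lie in $[0,1/4]^m$. They are then twins in the root, and Lemma 5 applies. We may therefore assume that $k$ exceeds any required constant.

Let $s$ be a sufficiently large integer depending on $m,\Lambda,\theta$, and put

$$S=s^{20m},\qquad S'=30mS.$$

A node is *large* if its size exceeds $S'$. A *piece* is a child of a large node that is not itself large. A piece is *small* if its size is below $s$, and *medium* otherwise.

*Step 1: Two uses of Lemma 7.* The first use is for each $\sigma\in\{s,2s,4s,\dots\}$ up to $S'$. For each direction, divide $P$ into slabs of size one and group them into disjoint consecutive triples. Declare $P$ non-defective if, in every direction:

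- each slab has at most $\sigma^{1/4}$ positives;
- more than $\sigma^{1/4}$ triples contain exactly two positives, both in the middle slab and between $\sigma^{-1/2}$ and $2\sigma^{-1/2}$ slab widths apart.

Under the Poisson law, the first condition fails with probability $o(\exp(-\sigma^{1/4}))$. Each triple qualifies independently with probability at least $c\sigma^{-1/2}$, so the second fails with probability at most $\exp(-c\sigma^{1/2})$.

The second use is for $\sigma=S$. For each direction, cut as many consecutive slabs of size $6s$ from $P$ as possible. Call a slab *good* if it has at most $s^2$ positives and, after the slab is rescaled to the unit cube, two of them satisfy the following in every coordinate:

- both lie in $[1/3,2/3]$;
- they differ by between $s^{-6}$ and $2s^{-6}$;
- both differ by at least $s^{-3}$ from every other positive of the slab.

The count lies between $2$ and $s^2$ with probability at least $1/2$. Given such a count, two specified points meet the first two conditions with probability at least $cs^{-6m}$, and the others then violate the third with probability at most $C/s$. So the expected number of good slabs is at least $cs^{14m-1}\ge S^{1/2}$. Declare $P$ non-defective if it has more than $S^{1/4}$ good slabs in every direction. A Chernoff bound gives the required probability.

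For large $k$, the conclusion of Lemma 7 holds in all these finitely many uses with probability at least $1/2$. Call this event $\Omega'$. It depends only on the positives.

*Step 2: Medium pieces.* Call a medium piece $G$ *promising* if it has at most $S'^2$ positives and, for each $j$, contains two that are close in direction $j$, do not lie on a $j$-face, and are at least $S'^{-2}$ times the $j$-side apart. The pair may depend on $j$.

A regular medium piece is promising. To see this, let its size lie in $[\sigma,2\sigma]$ and fix $j$. Some qualifying triple has no positive of $G\setminus P$ in its range of $j$th coordinates. Take its two positives, and measure length in slab widths. Any interval $J$ in (C2) has length $L\ge1$, and

$$a(J)\le(L+3)\sigma^{1/4}\le4L\sigma^{1/4}.$$

Since $8K\sigma^{-1/4}\le1$, (C2) holds. The slab of $G$ between the two positives has size at most $4\sigma^{-1/2}$, so (C1) holds. Their distance is at least $\sigma^{-3/2}/4$ of the side, and $G$ has at most $(2\sigma+1)\sigma^{1/4}$ positives. These bounds give the remaining conditions.

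Now condition on the negatives, the random orders, the cuts at large nodes, the membership of each piece, and the set of values of each coordinate among the positives of each piece. This determines which pieces are promising. Permuting one coordinate among the positives of a piece preserves all this information. Indeed, the points stay in the piece, and every ancestor sees the same ordered values and labels in every direction.

The conditional probability of an arrangement is therefore proportional to the product of the values of $f_1$. In a piece with $a$ positives, each arrangement has probability at least $\Lambda^{-2a}/(a!)^m$. In a promising piece, some arrangement gives the close values in all $m$ directions to the same two positives. For large $n$, these are twins. If $Z'$ is the number of promising pieces, Lemma 5 yields

$$\mathbb E[Z\mathbf 1_\Omega]\ge c\,\mathbb E[Z'\mathbf 1_\Omega]. \tag{9}$$

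It now suffices to show that $Z+Z'\ge ck$ on $\Omega\cap\Omega'$. On this event, at most $k/(100S')$ medium pieces are irregular, because $S'$ is polynomial in $s$. If there are at least $k/(50S')$ medium pieces, we are done. Assume there are fewer.

*Step 3: Long runs of small pieces.* A large leaf contains negatives, and hence no positives. Slicing the large leaves into boxes with sizes in $[s,2s]$ gives a separated family of irregular boxes. So the large leaves have total size at most $k/100$, and there are at most $k/(100S')$ of them.

Say that a large node is *shaved* if it has one small child and one large child. Any other large node is a leaf, has a medium child, or has two large children. Nodes of the last type are fewer than those of the first two types together. Thus at most $0.06k/S'$ large nodes are not shaved, and the shaved nodes form at most that many maximal chains.

Divide each chain into *stages* of consecutive cuts, each removing total size between $2mS$ and $3mS=S'/10$. Less than $2mS$ is left over per chain. Medium pieces, large leaves, small siblings of medium pieces, and these leftovers have total size below $k/10$. So the stages together remove at least $0.9k$.

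Call a node $D$ *dense* if it has more than $10|D|$ positives. The maximal dense nodes are disjoint, so their total size is at most $k/10$. Hence at least $0.8k/(3mS)$ stages begin at a node that is not dense. We keep only these stages. During a stage, the node retains at least $0.9$ of its volume, and therefore of each side and section. In particular, each node $D'$ of a kept stage has at most $12|D'|$ positives.

In each stage, the cuts at one of the $2m$ faces remove total size at least $S$. Choose such a face and call it *active*. Let $Q$ be the part of the stage's first node that lies beyond the last cut at that face. Then $S\le|Q|\le3mS$. These boxes are separated: marking their defining cuts and reducing the tree as in Appendix 1 puts each in its own leaf. By the second use of Lemma 7, at least $k/(6mS)$ of them are regular.

*Step 4: Each such stage produces twins.* Let $D$ be the first node of a stage whose box $Q$ is regular, and let $j$ be the direction of the active face. Some good slab $\Sigma\subseteq P$ in direction $j$ has no positive of $Q\setminus P$ in its range of $j$th coordinates. The positives of $D$ in that range are then exactly those of $\Sigma$. Let $x,y$ be its distinguished pair.

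Each side of $P$ is at least $0.99$ of that of $Q$. So, in each direction $i\ne j$, both points are at least $0.3$ of the side of $D$ away from its faces. These faces move by at most $0.1$ of the side during the stage. Cuts at the face opposite the active one do not reach $Q$. Hence $x$ and $y$ are both removed by cuts at the active face.

No such cut separates them. In a node $D'$ of the stage that contains both, the slab between them has size at most $24s^{-5}$. It contains their bounding box, whose size is at least $6s^{1-6m}\ge1/\ell$. If they were separated, Lemma 4 would give

$$|D'|\le16\Lambda^2\cdot12|D'|\cdot24s^{-5},$$

which is false for large $s$.

They therefore lie in one small piece $G$. Its $j$-section has at least $0.9$ times the volume of that of $\Sigma$, while $|G|<s=|\Sigma|/6$. Since $x$ and $y$ are in the middle third of $\Sigma$, the $j$-side of $G$ lies strictly inside that of $\Sigma$. Thus all positives of $G$, and the anchors of both its $j$-faces, belong to $\Sigma$.

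In the rescaled coordinates of $\Sigma$, for every direction $i$, each element of $G_i$ other than $x_i,y_i$ is consequently at least $s^{-3}$ from both. Since $K\cdot s^2\cdot2s^{-6}\le s^{-3}$, (C2) holds. Each slab of $G$ between $x$ and $y$ has size at most $24s^{-5}$, so (C1) holds. Their bounding box is smaller than $G$, so they are twins.

Different stages give disjoint pieces, and Lemma 5 gives $Z\ge k/(6mS)$. Thus $Z+Z'\ge ck$ on $\Omega\cap\Omega'$. Together with (9), this proves Lemma 6. □

## References

Breiman, L., Friedman, J. H., Olshen, R. A., and Stone, C. J. (1984). *Classification and Regression Trees*. Wadsworth.

Cattaneo, M. D., Klusowski, J. M., and Yu, R. (2025). Accuracy limits of causal trees for individualized treatment effects. arXiv:2509.11381.

Chawla, N. V., Bowyer, K. W., Hall, L. O., and Kegelmeyer, W. P. (2002). SMOTE: Synthetic minority over-sampling technique. *Journal of Artificial Intelligence Research*, 16.

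Chen, C., Liaw, A., and Breiman, L. (2004). Using random forest to learn imbalanced data. Technical Report 666, University of California, Berkeley.

Chetverikov, D., Shaikh, A., and Wilhelm, D. (2026). Inconsistency of deep random forests. arXiv:2612.06569.

Chou, P. A. (1991). Optimal partitioning for classification and regression trees. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 13.

Drummond, C., and Holte, R. C. (2003). C4.5, class imbalance, and cost sensitivity: Why under-sampling beats over-sampling. *ICML Workshop on Learning from Imbalanced Datasets II*.

Elkan, C. (2001). The foundations of cost-sensitive learning. *Proceedings of IJCAI*.

Fayyad, U. M., and Irani, K. B. (1992). On the handling of continuous-valued attributes in decision tree generation. *Machine Learning*, 8.

Japkowicz, N., and Stephen, S. (2002). The class imbalance problem: A systematic study. *Intelligent Data Analysis*, 6.

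Lugosi, G., and Nobel, A. (1996). Consistency of data-driven histogram methods for density estimation and classification. *Annals of Statistics*, 24.

Mayala, M., Wintenberger, O., Tillier, C., and Dombry, C. (2024). Infinite random forests for imbalanced classification tasks. arXiv:2408.01777.

Mayala, M., Scornet, E., Tillier, C., and Wintenberger, O. (2025). Asymptotic normality of infinite centered random forests: Application to imbalanced classification. arXiv:2506.08548.

Owen, A. B. (2007). Infinitely imbalanced logistic regression. *Journal of Machine Learning Research*, 8.

Phelps, N., Lizotte, D. J., and Woolford, D. G. (2024). Challenges in the calibration of tree-based models for imbalanced classification. arXiv:2412.16209.

Phelps, N., Lizotte, D. J., and Woolford, D. G. (2025). Analyzing decision tree bias towards the minority class. arXiv:2501.04903.

Sakho, A., Malherbe, E., and Scornet, E. (2026). Weighting-based strategies for classification: Analysis and local peak dynamics with CART trees. arXiv:2610.18037.
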